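# Interactive Maximization of BP Objectives Without an Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In interactive maximization, an optimizer builds a set one item at a time, cannot undo a choice, and sees only noisy marginal gains. Existing guarantees for submodular-plus-supermodular (BP) objectives compare with a curvature-dependent fraction of the optimum. For pure complementarities that fraction is zero. We remove the fraction, for all curvatures, when the submodular term is a coverage function and the supermodular term is a sum of bundle bonuses.

Suppose that $T$ of $n$ items are chosen, the gains have a kernel of rank $d\le\operatorname{polylog}T$, and $K=\min\{n/T,d\}\ge2$. Up to powers of $\log\log T$, the minimax regret against the **exact** optimum is

$$T\min\Big\{1,\sqrt{K/\log T}\Big\}\ \text{ with monolithic feedback},\qquad T\min\{1,\,K/\log T\}\ \text{ with separate feedback}.$$

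Observing the two terms separately therefore squares the regret per round. When bundles have bounded size and $n=O(T)$, every fixed factor below one is attainable with regret $\sqrt T$ times a polynomial in the information gain. The optimizer learns the value of sets it can never try, by analytic continuation from small random samples of them.

## 1 Introduction

A recommender cannot take back a movie that a user has watched, and an active learner cannot recover the cost of a label. Chen, Krause and Karbasi (2017) modeled such problems as the growth of one set per user, with a kernel assumption on the unknown marginal gains. Narang, Sadeghi, Ratliff, Fazel and Bilmes (2022) extended the model to BP objectives $h=f+g$, where $f$ is submodular and $g$ is supermodular, so that items may complement one another. They also introduced *separate feedback*, in which the gains of $f$ and $g$ are reported individually.

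Both papers bound the $\alpha$-regret, which compares the selected set with $\alpha$ times the optimum. This leaves two questions.

First, **can the optimum itself be learned?** The factors of Narang et al. vanish when the supermodular curvature $\kappa^g$ is one. That already happens for a bonus paid for a movie together with its sequel. Unlimited computation does not obviously help, because the optimizer has only one trajectory. By the time it sees that a plan is poor, it may have spent its budget on that plan.

Second, **how much is separate feedback worth?** A better guarantee for one algorithm does not show that the extra information is needed.

| Objective | Feedback | Factor $\alpha$ | $\alpha$-regret | Source |
|---|---|---|---|---|
| Submodular | monolithic | $1-1/e$ | $\tilde O(d\sqrt T)$ | Chen et al. |
| BP | monolithic | $(1-e^{-(1-\kappa^g)\kappa_f})/\kappa_f$ | $\tilde O(d\sqrt T)$ | Narang et al. |
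| BP | separate | $\min\{1-\kappa_f/e,\,1-\kappa^g\}$ | $\tilde O(d\sqrt T)$ | Narang et al. |
| CB | monolithic | $\mathbf 1$ | $T\sqrt{K/\log T}$ (tight) | Theorems 1, 5 |
| CB | separate | $\mathbf 1$ | $TK/\log T$ (tight) | Theorems 4, 5 |
| CB, bounded bundles, $n=O(T)$ | monolithic | any $\alpha<1$ | $\operatorname{poly}(d\log T)\sqrt T$ | Theorem 2 |
| BP | either | $1$ | $\Theta(T)$ | Proposition 1 |

*Table 1: Results for one user and a kernel of rank $d$. CB means coverage plus bundles, and $\kappa_f$ is the submodular curvature. "Tight" is up to powers of $\log\log T$, for $d\le\operatorname{polylog}T$ and $2\le K\le\log T$.*

### 1.1 Contributions

We answer both questions for *coverage-plus-bundle* (CB) objectives. This class contains facility location, square-root and logarithmic diversity terms, and arbitrary nonnegative complementarities among pairs or larger groups. It includes both movie-recommendation objectives of Narang et al.

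1. **Exact no-regret learning.** We determine the minimax exact regret under each feedback model, in both $T$ and $K$. Up to $\log\log T$ factors, it is sublinear precisely when $K=o(\log T)$. The upper bounds also cover Gaussian and Matérn kernels.
2. **A separation between the feedback models.** The horizon needed for regret $\varepsilon$ per round is exponential in $K/\varepsilon^2$ with monolithic feedback and in $K/\varepsilon$ with separate feedback, up to logarithms in the exponent.
3. **Square-root regret at every factor below one**, for bounded bundles and $n=O(T)$.
4. **A polynomial-time variant** for items that fall into a few classes of similar items. It assumes nothing about smoothness in the history.

No guarantee depends on either curvature. Some restriction on both terms is necessary, since general submodular and general supermodular objectives each force linear exact regret.

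### 1.2 Background and Other Related Work

Bai and Bilmes (2018) introduced offline BP maximization. Pedramfar and Aggarwal (2027) determine optimal factors under weak diminishing returns and curvature, when polynomially many queries are allowed. Our bundle functions are the positive hypergraph valuations of Abraham et al. (2012).

Episodic submodular bandits (e.g., Tajdini et al., 2024) may try many complete sets, whereas we build only one. Improving bandits share our irrevocability, but their arms do not interact. For them, Heidari et al. (2016) obtain sublinear regret on each fixed instance, and Blum and Ravichandran (2025) show that an approximation factor is unavoidable in the worst case. Bubeck et al. (2013) compete with the exact optimum in a coverage problem whose sources have disjoint supports.

The idea that coverage can be extrapolated comes from species estimation (Good and Toulmin, 1956). Orlitsky et al. (2016) extrapolate by a logarithmic factor. Raghunathan et al. (2017) do so for several populations and use the result to allocate a sampling budget. Those estimators see the identities of the covered elements, and there is no supermodular term. Polyanskiy et al. (2017) use complex analysis for related estimation problems. We also use three standard tools: the multilinear extension (Calinescu et al., 2011), interpolation with Blaschke products (Osipenko, 1976), and the determinant argument from linear bandits (Abbasi-Yadkori et al., 2011).

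## 2 Problem Formulation

We use the model of Narang et al. with known horizons, as in their separate-feedback result. Our algorithms run independently for each user, so the bounds add over users in any arrival order. We therefore describe one user, with a ground set $V$ of size $n$ and a horizon $16\le T\le n$. Starting from $S_0=\emptyset$, round $t$ proceeds as follows.

1. The optimizer picks $v_t\notin S_{t-1}$, and $S_t=S_{t-1}\cup\{v_t\}$.
2. Under *monolithic feedback* it sees $h(v_t|S_{t-1})$ plus noise. Under *separate feedback* it sees $f(v_t|S_{t-1})$ and $g(v_t|S_{t-1})$, each with its own noise.

Here $h(R|S)=h(R\cup S)-h(S)$. Given the past and the optimizer's coin flips, each noise term has mean zero and variance at most one. We scale $h$ so that all gains $h(v|S)$ lie in $[0,1]$. Let $S^*$ maximize $h$ over sets of size at most $T$, and put

$$\mathrm{OPT}=h(S^*),\qquad \mathcal R_\alpha(T)=\alpha\,\mathrm{OPT}-\mathbb E\,h(S_T).$$

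**Definition 1 (CB function).** The function $h=f+g$ is CB if there are weights $f_A,g_A\ge0$, indexed by nonempty $A\subseteq V$, with

$$f(S)=\sum_A f_A\,\mathbf 1[A\cap S\ne\emptyset],\qquad g(S)=\sum_A g_A\,\mathbf 1[A\subseteq S].$$

It has *order* $L\ge1$ if $g_A=0$ whenever $|A|>L$. The coverage sets may have any size.

Every CB function is BP. The optimizer knows neither the sets nor their weights.

**Vignette 1 (Movie recommendations).** Facility location is a coverage function, because $\max_{v\in S}w_v=\int_0^\infty\mathbf 1[\exists v\in S:w_v>t]\,dt$. Let $u$ be nonnegative and modular. Then $1-e^{-tu(S)}$ is the probability that $S$ meets a random set containing each $v$ independently with probability $1-e^{-tu(v)}$. The diversity terms $\sqrt{1+u}-1$ and $\log(1+u)$ are positive mixtures of these functions, so they are coverage functions too. The within-genre reward $(1+u)^2-1$ and sum-sum dispersion are bundle functions of order two. A bonus for completing a trilogy has order three.

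The next assumption is that of Narang et al., for a normalized kernel.

**Assumption 1.** For a known feature map with $\|\psi(S,v)\|\le1$, we have $h(v|S)=\langle\Delta,\psi(S,v)\rangle$ for all $v\notin S$, where $\|\Delta\|\le B$ and $B\ge1$.

For a distribution $P$ on pairs $(S,v)$, let $\Sigma_P=\mathbb E_P[\psi\psi^\top]$. The worst-case information gain is

$$\Gamma(\lambda)=\sup_P\log\det(I+\Sigma_P/\lambda).$$

Up to a logarithm, $\Gamma(1/T)$ is the worst-case version of the effective dimension used by Narang et al. If all features lie within distance $\xi$ of a $d$-dimensional subspace, Fischer's determinant inequality gives

$$\Gamma(\lambda)\le d\log(1+1/\lambda)+\xi^2/\lambda. \tag{1}$$

For a fixed Hölder kernel on a bounded Euclidean domain, applying (1) to the span of a net gives $\Gamma(\lambda)=O(\lambda^{-c})$ for some $c<1$. For the Gaussian kernel, Taylor truncation gives $\Gamma(\lambda)\le\operatorname{polylog}(1/\lambda)$.

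Logarithms are natural. Unless stated otherwise, implied constants are absolute.

## 3 Extrapolation Robustness

This section shows how to estimate the value of a large set while selecting only a small part of it. The proofs are in Appendix A.

### 3.1 Extrapolating a Polynomial

Write $\mathbb D[x,y]$ for the closed complex disc whose diameter is the real interval $[x,y]$.

**Lemma 1.** Let $0<r<\theta$ and $a,b>0$, with $a+\theta+b\le2$. Put $z_i=ir/D$ for $i=1,\dots,D$. There are explicit real weights $w_i$ with $\sum_i|w_i|\le(2D/r)^D$ such that every polynomial $\varphi$ satisfies

$$\Big|\varphi(\theta)-\sum_iw_i\varphi(z_i)\Big|\le e^{-abD/2}\max_{\mathbb D[-a,\,\theta+b]}|\varphi|.$$

The bias depends on the *product* of the two margins $a$ and $b$. It does not depend on the length $r$ of the observed interval.

### 3.2 Probing a Set

Fix $\varepsilon\in(0,1/2]$, a real $K\ge1$ and positive integers $J,D$. Set

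$$\theta=1-\varepsilon,\qquad \delta=\frac{\varepsilon}{2K},\qquad r=\frac\delta J,\qquad \Lambda=(2D/r)^D. \tag{2}$$

The optimizer keeps its selected set $S$ and the union $U$ of all sets probed so far. Both start empty. Let $X_\theta$ contain each element of $X$ independently with probability $\theta$. For $|X|\le T$, a probe estimates

$$Q(X)=\mathbb E\,h(X_\theta|S),$$

where $S$ is held fixed at its value just before the call.

> **Algorithm 1: Probe$(X)$**
> 1. For $v\in X$, let $p_v(z)=z$ if $v\in U$, and $p_v(z)=\delta+(1-\delta/\theta)z$ otherwise.
> 2. Draw fresh independent uniforms $\xi_v\in[0,1]$, and let $X(z)=\{v\in X:\xi_v\le p_v(z)\}$.
> 3. For $i=1,\dots,D$, select the items of $X(z_i)$ that are not yet selected. Let $Y_i$ be the total feedback received since the call began.
> 4. Set $U\leftarrow U\cup X$ and return $\widehat Q=\sum_iw_iY_i$.

Note that $p_v(\theta)=\theta$ for every $v$. The offset $\delta$ is paid only once per item. It makes large coverage sets unlikely to survive, and this creates a margin to the left of $z=0$.

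The weights come from Lemma 1, according to one of three rules.

- **Rule I (monolithic).** Use $\mathbb D[-\delta,1]$.
- **Rule II (separate).** Extrapolate the $f$-feedback with $\mathbb D[-\delta,3/2]$ and the $g$-feedback with $\mathbb D[-1,1]$. Add the results.
- **Rule III (monolithic, order $L$).** Use $\mathbb D[-\delta,3/2]$.

Let $\widetilde Q(X)$ be the conditional expectation of the output if $X$ were probed next. In the analysis we let the procedure continue past round $T$ when necessary, with noiseless feedback. The real optimizer stops at round $T$.

**Lemma 2.** Let $h$ be CB. Suppose at most $J$ adaptively chosen sets are probed, and $|U|\le KT$ always. Fix $0\le j\le J$, and consider the state after $j$ probes, or the final state if there are fewer. Let $X$, of size at most $T$, be determined by the history up to that state.

(a) $\mathbb E|S|\le\varepsilon T$ and $\mathbb E(|S\cup X_\theta|-T)_+\le\sqrt T$.

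(b) If $X$ is probed next, then $\mathbb E|\widehat Q-\widetilde Q(X)|\le4\Lambda\sqrt T$.

(c) $\mathbb E|\widetilde Q(X)-Q(X)|\le\beta$, where

$$\beta=\begin{cases}7KT\,e^{-\delta\varepsilon D/2}&\text{under Rule I},\\ 7KT\,e^{-\delta D/4}&\text{under Rule II},\\ (6K+3^L)(\mathrm{OPT}+\sqrt T)\,e^{-\delta D/4}&\text{under Rule III}.\end{cases}$$

Lemma 2 does not use Assumption 1. The kernel serves only to reduce the number of sets that must be probed.

## 4 Exact No-Regret with Single Feedback

### 4.1 Probe-and-Commit Algorithm

Given the current set $S$ and a set $R$, list $R\setminus S$ as $v_1,v_2,\dots$ in a fixed order, and put

$$\Phi(R)=\sum_i\psi(S\cup\{v_1,\dots,v_{i-1}\},v_i).$$

Then $h(R|S)=\langle\Delta,\Phi(R)\rangle$. We associate with each $X$ of size at most $T$ the known regressor

$$x(X)=\mathbb E\,\Phi(X_\theta)/T. \tag{3}$$

It lies in the convex hull $\mathcal H$ of the vectors $\pm\psi(\cdot,\cdot)$, and $Q(X)=T\langle\Delta,x(X)\rangle$.

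Choose $\lambda>0$ and an integer $J\ge2\Gamma(\lambda)+2$. Set $K=\min\{n/T,J\}$.

> **Algorithm 2: Probe-and-Commit**
> 1. Set $W\leftarrow\lambda JI$ and $y\leftarrow0$.
> 2. While some $X$ with $|X|\le T$ has a current regressor $x=x(X)$ with $x^\top W^{-1}x\ge1$: call $\widehat Q\leftarrow\text{Probe}(X)$, then set $W\leftarrow W+xx^\top$ and $y\leftarrow y+\widehat Qx$.
> 3. Let $\widehat X$ maximize $x(X)^\top W^{-1}y$ over $|X|\le T$.
> 4. Select the remaining items of $\widehat X_\theta$. Fill any unused rounds arbitrarily.

Steps 2 and 3 may take exponential time. Some such cost is to be expected, since a rank-one kernel can encode a known instance of maximum coverage, which is hard to approximate (Feige, 1998). Section 4.3 gives an efficient variant.

**Lemma 3.** Run Algorithm 2 with any regressors in $\mathcal H$. Fix $N>0$ and put $\overline Q(X)=N\langle\Delta,x(X)\rangle$. Let $e_j$ be the output of probe $j$ minus the value of $\overline Q$ for the probed set just before the call. Then fewer than $J$ probes are made, and in the state where probing ends,

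$$\overline Q(\widehat X)\ge\overline Q(S^*)-2BN\sqrt{\lambda J}-2\sum_j|e_j|.$$

*Proof.* By Jensen's inequality, each $x\in\mathcal H$ satisfies $xx^\top\preceq\Sigma_P$ for some $P$. Each probe at least doubles $\det W$. If there were $J$ probes, with regressors $x_1,\dots,x_J$, then

$$J\log2\le\log\det\Big(I+\frac1{\lambda J}\sum_jx_jx_j^\top\Big)\le\Gamma(\lambda),$$

contrary to the choice of $J$.

At the end, $y=N(W-\lambda JI)\Delta+\sum_je_jx_j$. For $x=x(X)$ it follows that

$$x^\top W^{-1}y-\overline Q(X)=-N\lambda J\,x^\top W^{-1}\Delta+\sum_je_j\,x^\top W^{-1}x_j.$$

We have $x^\top W^{-1}x<1$, $x_j^\top W^{-1}x_j\le1$ and $\Delta^\top W^{-1}\Delta\le B^2/(\lambda J)$. By Cauchy–Schwarz, the right side has absolute value at most $BN\sqrt{\lambda J}+\sum_j|e_j|$. Apply this to $\widehat X$ and to $S^*$. ∎

In particular $|U|\le\min\{n,JT\}=KT$, so Lemma 2 applies. Stopping at round $T$ loses at most one per omitted item. In the state where probing ends, Lemma 2(a) and monotonicity therefore give

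$$\mathbb E\,h(S_T)\ \ge\ \mathbb E\big[h(S)+Q(\widehat X)\big]-\sqrt T\ \ge\ \mathbb E\,h(S^*_\theta)-\mathbb E\big[Q(S^*)-Q(\widehat X)\big]-\sqrt T. \tag{4}$$

### 4.2 Theoretical Guarantee

**Theorem 1.** Let $h$ be CB and let Assumption 1 hold. Take $\lambda,J,K$ as above, and put $\ell=\log(J\log T)$. With monolithic feedback and suitable $\varepsilon$ and $D$, Algorithm 2 satisfies

$$\mathcal R_1(T)\le O\Big(T\ell\sqrt{K/\log T}\Big)+2BT\sqrt{\lambda J}.$$

*Proof.* Use Rule I with $D=\lceil2(\delta\varepsilon)^{-1}\log(7KJ/\varepsilon)\rceil$, so that $J\beta\le\varepsilon T$. Apply Lemma 3 with $N=T$, for which $\overline Q=Q$. Lemma 2 gives

$$\mathbb E\sum_j|e_j|\le\varepsilon T+4J\Lambda\sqrt T.$$

Since gains are at most one, $\mathbb E\,h(S^*_\theta)\ge\mathrm{OPT}-\varepsilon T$. Substituting in (4),

$$\mathcal R_1(T)\le3\varepsilon T+2BT\sqrt{\lambda J}+9J\Lambda\sqrt T. \tag{5}$$

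Because $K\le J$, we have $D=O(K\varepsilon^{-2}\log(J/\varepsilon))$ and $\log(2D/r)=O(\log(J/\varepsilon))$. Hence, for an absolute constant $C_1\ge1$,

$$\log(J\Lambda)\le C_1K\varepsilon^{-2}\log^2(J/\varepsilon). \tag{6}$$

Take $\varepsilon=2\ell\sqrt{C_1K/\log T}$. If this exceeds $1/2$, the claimed bound holds for any algorithm, since $\mathcal R_1\le T$. Otherwise $\log(J/\varepsilon)\le\ell$, and (6) gives $J\Lambda\le T^{1/4}$. The last term of (5) is then at most $9T^{3/4}=O(\varepsilon T)$. ∎

The term $2BT\sqrt{\lambda J}$ is negligible for the usual kernels. Suppose $B\le\operatorname{polylog}T$.

- For rank $d\le\operatorname{polylog}T$, take $\lambda=(Bd\log T)^{-4}$. By (1), we may take $J=O(d\log\log T)$.
- For a fixed Gaussian or Matérn kernel, take $\lambda$ to be a sufficiently large negative power of $\log T$. We may then take $J\le\operatorname{polylog}T$.

In both cases $\ell=O(\log\log T)$ and $B\sqrt{\lambda J}=O(1/\log T)$.

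For bounded bundles, giving up an arbitrarily small fraction of the optimum restores the square-root rate.

**Theorem 2.** Let $h$ be CB of order $L$, let Assumption 1 hold, and let $\eta\in(0,1)$. Take $\lambda=1/T$ and $J=\lceil2\Gamma(1/T)\rceil+2$. With monolithic feedback, a variant of Algorithm 2 satisfies

$$\mathcal R_{1-\eta}(T)\le12\,B\,D^{2D}J^{D+1}\sqrt T,\qquad D=O\Big(\frac{KL}{\eta}\Big(L+\log\frac K\eta\Big)\Big).$$

In particular, for fixed $\eta$ and $L$ and for $n=O(T)$, the regret is $B\cdot\operatorname{poly}(\Gamma(1/T))\cdot\sqrt T$.

*Proof.* Use Rule III with $\varepsilon=\eta/(L+2)$ and $D=\lceil4\delta^{-1}\log((6K+3^L)/\varepsilon)\rceil$. Then $\beta\le\varepsilon(\mathrm{OPT}+\sqrt T)$.

To avoid paying the bias once per probe, replace (3) by

$$x(X)=\frac1{\Lambda T}\sum_iw_i\,\mathbb E\,\Phi(X(z_i))\in\mathcal H.$$

With $N=\Lambda T$ we now have $\overline Q=\widetilde Q$. Lemmas 3 and 2(b) give

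$$\mathbb E\big[\widetilde Q(S^*)-\widetilde Q(\widehat X)\big]\le2B\Lambda\sqrt{JT}+8J\Lambda\sqrt T\le10BJ\Lambda\sqrt T.$$

By Lemma 2(c), applied to $S^*$ and to $\widehat X$, replacing $\widetilde Q$ by $Q$ costs at most $2\beta$.

Each term of $h(S^*)$ survives in $h(S^*_\theta)$ with probability at least $\theta^L\ge1-L\varepsilon$. Thus (4) gives

$$\mathbb E\,h(S_T)\ge\big(1-(L+2)\varepsilon\big)\mathrm{OPT}-12BJ\Lambda\sqrt T.$$

Finally, $2/\delta\le D$, so $\Lambda\le(D^2J)^D$. ∎

### 4.3 An Efficient Variant

Say that a known partition $V_1,\dots,V_K$ of $V$ has *width* $\rho$ if $|h(v|S)-h(v'|S)|\le\rho$ whenever $v,v'\notin S$ lie in the same class. This condition compares items at the same history and says nothing about different histories.

**Theorem 3.** Let $h$ be CB, with a partition into $K$ classes of width $\rho$. Without Assumption 1, an algorithm using monolithic feedback and polynomially many arithmetic operations achieves

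$$\mathcal R_1(T)\le\rho T+O\big(TK^{3/2}\log\log T/\sqrt{\log T}\big).$$

*Proof.* Order each class. A *candidate* is a set of size at most $T$ that takes from each class a prefix whose length is a multiple of $\lceil\varepsilon T/K\rceil$. There are at most $J=\lceil K/\varepsilon+1\rceil^K$ candidates, and their union has size at most $KT$.

Rounding down the class counts of $S^*$ removes at most $\varepsilon T$ items. At most $T$ swaps within classes then produce a candidate, and each swap costs at most $\rho$. So some candidate has value at least $\mathrm{OPT}-(\varepsilon+\rho)T$.

Probe every candidate $X_j$, with Rule I and $D$ as in Theorem 1. Commit, as in step 4, to the candidate with the largest output. In every state, $|Q(X)-h(X)|\le|S|+\varepsilon T$. Lemma 2 therefore gives

$$\mathbb E\max_j|\widehat Q_j-h(X_j)|\le3\varepsilon T+4J\Lambda\sqrt T.$$

Committing loses at most $\varepsilon T+\sqrt T$ more. Hence $\mathcal R_1(T)\le\rho T+8\varepsilon T+9J\Lambda\sqrt T$.

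Take $\varepsilon=CK^{3/2}\log\log T/\sqrt{\log T}$, which we may assume is at most $1/2$. Then $\log(J/\varepsilon)=O(K\log\log T)$, and (6) gives $J\Lambda\le T^{1/4}$ for a large enough constant $C$. This proves the regret bound. It also gives $J,D\le T^{1/4}$, which bounds the running time. ∎

## 5 Exact No-Regret with Separate Feedback

The coverage term has a thin margin to the left of the observations. The bundle term has a thin margin to the right of the target. Their sum inherits both, and Lemma 1 multiplies them. With separate feedback, each extrapolation meets only one thin margin.

**Theorem 4.** Under the hypotheses of Theorem 1, with separate feedback, Algorithm 2 satisfies

$$\mathcal R_1(T)\le O\big(T\ell^2K/\log T\big)+2BT\sqrt{\lambda J}.$$

Under the hypotheses of Theorem 3, with separate feedback, the efficient algorithm has regret at most $\rho T+O(TK^3(\log\log T)^2/\log T)$.

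*Proof.* Use Rule II with $D=\lceil4\delta^{-1}\log(7KJ/\varepsilon)\rceil$. Again $J\beta\le\varepsilon T$, so (5) holds. In place of (6) we have

$$\log(J\Lambda)\le C_2K\varepsilon^{-1}\log^2(J/\varepsilon)$$

for an absolute constant $C_2\ge1$. The choice $\varepsilon=4C_2K\ell^2/\log T$ gives $J\Lambda\le T^{1/4}$, and we conclude as before. For the second claim, repeat the proof of Theorem 3 with this $D$ and $\varepsilon=CK^3(\log\log T)^2/\log T$. ∎

Assumption 1 is needed only for the sum $h$. The optimizer also does not need the modular lower bound on $f$ that Narang et al. assume for their separate-feedback theorem.

## 6 Lower Bounds

In this section all noise terms are independent standard Gaussians. The bounds hold for randomized optimizers with unlimited computation.

**Theorem 5.** There is an absolute constant $c>0$ with the following property. For all integers $K\ge2$ and $T\ge16$, each statement below holds for some family of CB functions on $n=KT$ items. Each family satisfies Assumption 1 with a common feature map into $\mathbb R^K$ and $B=\sqrt2$, and has $K$ classes of width zero.

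(a) With monolithic feedback, every optimizer has $\mathcal R_1(T)\ge cT\min\{1,\sqrt{K/\log T}\}$ on some member.

(b) With either kind of feedback, every optimizer has $\mathcal R_1(T)\ge cT\min\{1,K/\log T\}$ on some member. In this family $g$ has order two and is the same for all members.

The proof is in Appendix B. Together with Theorems 1 and 4, it gives the minimax rates in the abstract. The worst case there is over ground sets of size at most $n$ and kernels of rank at most $d$, with $\sqrt2\le B\le\operatorname{polylog}T$. It also shows that the efficient algorithms are optimal, up to $\log\log T$ factors, for fixed $K\ge2$ and $\rho=0$.

Part (b) shows that the prefactor in Theorem 2 must be exponential in $K/\eta$. For small $\eta$, take $T=\lfloor e^{cK/(2\eta)}\rfloor$. Then $\mathcal R_1\ge2\eta T$, so $\mathcal R_{1-\eta}\ge\eta T=\eta\,e^{\Omega(K/\eta)}\sqrt T$.

Finally, neither half of Definition 1 can simply be dropped.

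**Proposition 1.** For monotone submodular objectives, and also for monotone supermodular objectives, the minimax exact regret is $\Omega(T)$. This holds with $n=2T$, a kernel of rank two and no noise.

*Proof.* Take two classes of size $T$, with $T$ divisible by four, and let $n_k=|S\cap V_k|$. For each pair $h_1,h_2$ below, use the features $(h_1(v|S),h_2(v|S))/\sqrt2$.

The function $h_k=\frac34n_k+\min\{\frac14n_k+n_{3-k},\,T/4\}$ is submodular, with optimum $T$. All gains in the first $T/4$ rounds equal one, whatever $k$ is. For some $k$, the optimizer therefore takes at least $T/8$ items of $V_{3-k}$ in expectation. Its regret is at least $3T/32$.

The function $h_k=(n_k-T/2)_+$ is supermodular, with optimum $T/2$. All gains in the first $T/2$ rounds are zero. For some $k$, at least $T/4$ of those rounds are spent on $V_{3-k}$ in expectation, and each costs one. ∎

## 7 Discussion

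For coverage-plus-bundle objectives with $K$ well below $\log T$, a single irrevocable trajectory carries enough information to approach the optimum. Curvature does not govern what can be learned. The relevant parameters are $K$ and whether the two terms are observed separately.

**Limitations and Future Work.** The exact regret per round decays only logarithmically, and the constant in Theorem 2 is large. Theorem 5 shows that slow decay and an exponential constant are both unavoidable in the worst case. These results therefore do not displace greedy methods at short horizons.

Our algorithms need the horizon, use worst-case rather than realized information gain, and do not pool data across users. The general-kernel algorithm is not efficient. It remains open to remove the $\log\log T$ gaps and to obtain the optimal dependence on $K$ in the setting of Theorem 3.

## A Proofs from Section 3

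### A.1 Proof of Lemma 1

The affine map $t(z)=-1+2(z+a)/(a+\theta+b)$ sends the given disc onto the unit disc and has slope at least one. Put $q=t(\theta)$ and

$$\mu(z)=\frac{t(z)-q}{1-q\,t(z)}.$$

This also maps the given disc onto the unit disc. It is increasing on the diameter, and $\mu(\theta)=0$. The points $\zeta_i=\mu(z_i)$ are therefore distinct and lie in $(\mu(0),0)$. Moreover,

$$1-|\mu(0)|=\frac{(1+t(0))(1-q)}{1-q\,t(0)}\ge\frac{ab}2.$$

Let $\mathcal B(\zeta)=\prod_i(\zeta-\zeta_i)/(1-\zeta_i\zeta)$, and define $w_i=-\mathcal B(0)/(\zeta_i\mathcal B'(\zeta_i))$. By the residue theorem,

$$\varphi(\theta)-\sum_iw_i\varphi(z_i)=\frac1{2\pi \mathrm i}\oint_{|\zeta|=1}\frac{\mathcal B(0)}{\mathcal B(\zeta)}\,\varphi(\mu^{-1}(\zeta))\,\frac{d\zeta}\zeta.$$

On the unit circle $|\mathcal B|=1$, while $|\mathcal B(0)|\le(1-ab/2)^D$. This proves the error bound.

The expression $|\zeta-\zeta'|/|1-\bar\zeta\zeta'|$ is invariant under automorphisms of the unit disc. Hence

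$$|\mathcal B'(\zeta_i)|\ge\prod_{k\ne i}\frac{|\zeta_i-\zeta_k|}{|1-\zeta_i\zeta_k|}=\prod_{k\ne i}\frac{|t(z_i)-t(z_k)|}{|1-t(z_i)t(z_k)|}\ge\Big(\frac r{2D}\Big)^{D-1}.$$

Since $|\mathcal B(0)/\zeta_i|\le1$, we get $\sum_i|w_i|\le D(2D/r)^{D-1}\le(2D/r)^D$. ∎

### A.2 Proof of Lemma 2

**(a)** A probe selects each unselected item of its set independently, with probability $p_v(r)\le r+\delta\mathbf 1[v\notin U]$. Along every run, these probabilities sum to at most $JrT+\delta KT\le\varepsilon T$. This proves the first claim.

Adding $X_\theta$ raises the sum to at most $T$. The number of selected items minus this sum is a martingale whose second moment is at most $T$. The second claim follows by Cauchy–Schwarz.

**(b)** Condition on the state and on $X$, and put $\varphi(z)=\mathbb E\,h(X(z)|S)$. This is a polynomial in $z$, and $\varphi(\theta)=Q(X)$.

The variable $Y_i$ equals $h(X(z_i)|S)$ plus at most $T$ noise terms. The first part is a function of at most $T$ independent bits, each of which changes it by at most one. Its variance is at most $T$ by the Efron–Stein inequality. The noise sum has mean zero and second moment at most $T$. Thus $\mathbb EY_i=\varphi(z_i)$ and $\mathbb E|Y_i-\varphi(z_i)|\le2\sqrt T$.

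Summing with weights $|w_i|$ gives $2\Lambda\sqrt T$. Under Rule II the same argument applies to each of $f$ and $g$, whose gains also lie in $[0,1]$.

**(c)** Write $\varphi=\varphi_f+\varphi_g$. By the proof of (b), $\widetilde Q(X)-Q(X)$ is the extrapolation error of Lemma 1, or under Rule II the sum of two such errors. It remains to bound the two polynomials on the relevant discs.

*The coverage term.* We have

$$\varphi_f(z)=\sum_{A:\ A\cap S=\emptyset,\ A\cap X\ne\emptyset}f_A\Big(1-\prod_{v\in A\cap X}(1-p_v(z))\Big).$$

Suppose $|1-z|\le1+\delta$, which holds on $\mathbb D[-\delta,1]$ and on $\mathbb D[-\delta,3/2]$. For $v\in U$ we have $|1-p_v(z)|\le1+\delta$. For $v\notin U$, put $s=1-\delta/\theta\in[0,1-\delta]$. Then

$$|1-p_v(z)|=|(1-\delta-s)+s(1-z)|\le1-\delta+s\delta\le1.$$

Define $Z_A=(1+\delta)^{|A\cap U|}\,\mathbf 1[A\cap S=\emptyset]$. Since $S\subseteq U$, we have $Z_A=1$ whenever $A\cap U=\emptyset$. Therefore

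$$|\varphi_f(z)|\le2\sum_{A\cap X\ne\emptyset}f_AZ_A\le2f(X)+2\sum_{A\cap U\ne\emptyset}f_AZ_A.$$

When a probe adds $k$ elements of $A$ to $U$, it selects each of them independently with probability at least $\delta$. It thus multiplies the conditional mean of $Z_A$ by at most $((1+\delta)(1-\delta))^k\le1$. So $Z_A$ is a supermartingale starting at one, even though the probes are adaptive. It follows that

$$\mathbb E\big[Z_A\mathbf 1[A\cap U\ne\emptyset]\big]=\mathbb EZ_A-\Pr[A\cap U=\emptyset]\le\Pr[A\cap U\ne\emptyset].$$

Summing against $f_A$ gives $\mathbb Ef(U)$. By subadditivity, this is at most $\lceil K\rceil\mathrm{OPT}$. Since also $f(X)\le\mathrm{OPT}$,

$$\mathbb E\max_{|1-z|\le1+\delta}|\varphi_f(z)|\le6K\,\mathrm{OPT}\le6KT. \tag{7}$$

*The bundle term.* The polynomial

$$\varphi_g(z)=\sum_{A:\ \emptyset\ne A\setminus S\subseteq X}g_A\prod_{v\in A\setminus S}p_v(z)$$

has nonnegative coefficients, and $p_v(1)\le1$. Hence

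$$|\varphi_g(z)|\le\varphi_g(1)\le g(X|S)\le T\qquad\text{for }|z|\le1. \tag{8}$$

If $h$ has order $L$, then $\varphi_g$ has degree at most $L$. For $|z|\le3/2\le3\theta$ we then have $|\varphi_g(z)|\le3^L\varphi_g(\theta)\le3^LQ(X)$. Every set $R$ satisfies $h(R)\le\mathrm{OPT}+(|R|-T)_+$, so part (a) gives

$$\mathbb E\max_{|z|\le3/2}|\varphi_g(z)|\le3^L(\mathrm{OPT}+\sqrt T). \tag{9}$$

*Conclusion.* The product of margins $ab$ equals $\delta\varepsilon$ for $\mathbb D[-\delta,1]$. It is at least $\delta/2$ for $\mathbb D[-\delta,3/2]$ and for $\mathbb D[-1,1]$. Lemma 1 with (7) and (8) gives the bounds for Rules I and II. With (7) and (9) it gives the bound for Rule III. ∎

## B Proofs from Section 6

### B.1 A Reward That Is Invisible Near the Origin

**Lemma 4.** There is an absolute constant $C_0\ge1$ with the following property. Let $M$ be a positive integer, let $0<\delta\le1/4$, and suppose $\tau=M\delta\ge1$. Define

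$$\chi(z)=z^2\Big(\frac{(1+\delta)z}{z+\delta}\Big)^Me^{-4\tau(1-z)}.$$

(a) We have $0\le\chi\le1$ on $[0,1]$, $\ \chi\le(5/8)^M$ on $[0,\delta]$, and $\int_0^1\chi\ge1/(40\tau)$.

(b) On $[0,1]$ we can write $\chi(s)=\sum_{j\ge0}a_j(1-s)^j+\sum_{j\ge0}b_js^j$, with real coefficients satisfying $\sum_j(|a_j|+|b_j|)\le C_0$. If $\tau=1$, we may take every $b_j=0$.

*Proof.* **(a)** The fraction $(1+\delta)s/(s+\delta)$ is increasing. It equals one at $s=1$ and is at most $5/8$ at $s=\delta$. This gives the first two claims.

If $1-s\le1/(4\tau)$, the fraction is at least $1-2\delta(1-s)$. Its $M$-th power is then at least $1/2$, by Bernoulli's inequality. On this interval $\chi\ge\frac9{16}\cdot\frac12\cdot e^{-1}>\frac1{10}$, which gives the third claim.

**(b)** We begin with two bounds on $\chi$. On the line $\operatorname{Re}z=-\delta/2$ we have $|z|=|z+\delta|$, so

$$|\chi(z)|\le|z|^2. \tag{10}$$

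For $z=e^{\mathrm it}$ with $|t|\le\pi$,

$$\frac{(1+\delta)^2}{|z+\delta|^2}=1+\frac{2\delta(1-\cos t)}{|z+\delta|^2}\le1+4\delta(1-\cos t),$$

and therefore

$$|\chi(e^{\mathrm it})|\le e^{-2\tau(1-\cos t)}\le e^{-4\tau t^2/\pi^2}. \tag{11}$$

Next, consider a contour on which $|1-z|>1$. The expansion $(s-z)^{-1}=\sum_j(1-s)^j(1-z)^{-j-1}$ writes the Cauchy integral of $\chi$ over that contour as a power series in $1-s$. The absolute values of its coefficients sum to at most

$$\frac1{2\pi}\oint\frac{|\chi(z)|}{|1-z|-1}\,|dz|. \tag{12}$$

For $\operatorname{Re}z\le0$ and $|z|\le3$, the denominator is at least $\sqrt{1+|z|^2}-1\ge|z|^2/5$.

*The case $\tau=1$.* Apply Cauchy's formula on the boundary of $\{|z|\le3,\ \operatorname{Re}z\ge-\delta/2\}$. This region contains $[0,1]$ and excludes the pole $-\delta$. On the straight part, the integrand in (12) is at most $5$, by (10). On the arc, the denominator is at least one, and $|\chi|\le9e^9$ because $|z|\le|z+\delta|$. So (12) is bounded by an absolute constant.

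*General $\tau$.* Let $\mathcal C$ be the boundary of $\{|z|\le1,\ \operatorname{Re}z\le-\delta/2\}$, which encloses the pole. For $0<s<1$,

$$\chi(s)=\frac1{2\pi \mathrm i}\oint_{|z|=1}\frac{\chi(z)}{z-s}\,dz+\frac1{2\pi \mathrm i}\oint_{\mathcal C}\frac{\chi(z)}{s-z}\,dz.$$

By (10) and (11), $|\chi|\le|z|^2$ on $\mathcal C$. By (12), the second integral is $\sum_ja_j(1-s)^j$ with $\sum_j|a_j|\le5$.

The first integral is $\sum_{j\ge0}b_js^j$, where $(b_j)_{j\in\mathbb Z}$ are the Fourier coefficients of $u(t)=\chi(e^{\mathrm it})$. We bound them by Carlson's weighted Cauchy–Schwarz argument. We have $u'=\mathrm i\omega u$, where

$$\omega(t)=2+\frac{\tau}{e^{\mathrm it}+\delta}+4\tau e^{\mathrm it}.$$

The number $\omega_0=\omega(0)$ is real, and $|\omega(t)-\omega_0|\le6\tau|t|$. Parseval's identity and (11) give

$$\sum_j\Big(1+\frac{(j-\omega_0)^2}\tau\Big)|b_j|^2\le\frac1{2\pi}\int_{-\pi}^\pi(1+36\tau t^2)\,e^{-8\tau t^2/\pi^2}dt=O(\tau^{-1/2}).$$

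Also $\sum_j(1+(j-\omega_0)^2/\tau)^{-1}\le1+\pi\sqrt\tau$. By Cauchy–Schwarz, $\sum_j|b_j|=O(1)$.

All coefficients are real by conjugation symmetry. The identity extends to the endpoints by continuity. ∎

### B.2 Proof of Theorem 5

**Parameters.** Let $M=\lceil3\log T\rceil$, so that $(5/8)^M\le1/T$. For part (a), take $\delta=\max\{1/M,\,1/\sqrt{KM}\}$. For part (b), take $\delta=1/M$ and use the expansion with every $b_j=0$. In both cases $\delta\le1/4$, $\tau\ge1$ and $\tau\delta\le1$.

Put $\sigma=1/(16C_0)$. Define $G$ and $\Xi$ on $[0,1]$ by $G(0)=\Xi(0)=0$ and

$$G'(s)=\frac s2+\sigma\sum_j|a_j|(1-s)^j+\sigma\sum_j|b_j|s^j,\qquad\Xi'(s)=\sigma\chi(s).$$

Let $\nu=\Xi(1)\ge\sigma/(40\tau)$ and $c_\star=G(1)+\nu/2$.

**The instances.** Take classes $V_0,\dots,V_{K-1}$, each of size $T$, and write $s_k=|S\cap V_k|/T$. Define

$$h_0(S)=T\Big(c_\star s_0+\sum_{k\ge1}G(s_k)\Big),\qquad h_k(S)=h_0(S)+T\,\Xi(s_k)\quad(1\le k<K).$$

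Both $G$ and $G+\Xi$ are nonnegative combinations of the functions $1-(1-s)^{j+1}$ and $s^{j+1}$. Draw $j+1$ independent uniform elements of $V_k$. Then $1-(1-s_k)^{j+1}$ is the probability that at least one lies in $S$, and $s_k^{j+1}$ is the probability that all do. So every $h_k$ is CB. In part (b), the bundle term is $T(c_\star s_0+\sum_{k\ge1}s_k^2/4)$ in every instance.

Gains lie in $[0,1]$, because $c_\star\le1$ and $G'+\Xi'\le5/8$. The classes have width zero. Use the features

$$\psi(S,v)=\big(h_0(v|S),\ (h_1-h_0)(v|S),\ \dots,\ (h_{K-1}-h_0)(v|S)\big).$$

Their coordinates are nonnegative and sum to at most one, so $\|\psi\|\le1$. The instance $h_0$ has $\Delta=\mathbf e_0$, and $h_k$ has $\Delta=\mathbf e_0+\mathbf e_k$.

**Exploring is costly under $h_0$.** Since $0\le G'(s)-s/2\le1/16$,

$$c_\star s-G(s)\ge\tfrac3{16}s(1-s)+\tfrac12\nu s. \tag{13}$$

The final set has $\sum_{k\ge0}s_k=1$, and $h_0(V_0)=c_\star T$. So the regret under $h_0$ is at least $T\sum_{k\ge1}(c_\star s_k-G(s_k))$.

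Let $E_k$ be the event that $s_k\le\delta$ at the end. If $E_k$ fails, then (13) shows that class $k$ contributes at least

$$T\min\{3\delta/32,\ \nu/4\}\ge\sigma\delta T/160,$$

where we used $\tau\delta\le1$.

**Not exploring is costly under $h_k$.** We have $h_k(V_k)=(c_\star+\nu/2)T$. On $E_k$,

$$\Xi(s_k)\le s_k/16\le\tfrac3{16}s_k(1-s_k).$$

By (13), this gives $h_k(S_T)\le c_\star T$. So the regret under $h_k$ is at least $\nu T/2$ on $E_k$.

**The two cases cannot be told apart in time.** Stop the interaction when the optimizer first names an item that would make $s_k>\delta$, before it receives that item's feedback. The stopped transcript determines $E_k$.

Up to that point, the mean feedback under $h_0$ and under $h_k$ differs by at most $\sigma(5/8)^M\le1/T$ per round. With separate feedback in part (b), this difference lies entirely in the $f$-feedback. By the chain rule, the Kullback–Leibler divergence between the stopped transcripts is at most $1/(2T)$. Pinsker's inequality gives $|\Pr_0[E_k]-\Pr_k[E_k]|\le1/4$.

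If $\Pr_0[E_k]\ge1/2$ for some $k\ge1$, the expected regret under $h_k$ is at least $\nu T/8$. Otherwise the expected regret under $h_0$ is at least $(K-1)\sigma\delta T/320$. Hence some instance has regret

$$\Omega\big(T\min\{K\delta,\ 1/(M\delta)\}\big).$$

The two choices of $\delta$ give $\Omega(T\min\{1,\sqrt{K/M}\})$ and $\Omega(T\min\{1,K/M\})$. Since $M=\Theta(\log T)$, this proves (a) and (b). ∎
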